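# A SHORT PROOF OF A LINEAR ADAPTIVITY GAP IN PARALLEL MASKED GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked decoder fills one batch of positions per round, and it may choose that batch with or without looking at the values already drawn. A recent theorem separates these options: some pairwise-independent four-symbol targets of length $L$ can be sampled exactly in three adaptive rounds, but need $\Omega(L/\log L)$ preplanned rounds at total variation error $1/20$. We give a short proof of a stronger statement. Our target is a mixture of random binary linear codes of varying dimension. It is pairwise independent, uses four symbols, and has exact adaptive depth three, while every randomized preplanned schedule with $T$ rounds has error at least $1-34T/L$. The gap is therefore linear at every fixed error below one. The proof consists of a rank identity, a geometric series, and union bounds, with Hoeffding's inequality as its only outside ingredient.

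## 1 INTRODUCTION

Parallel masked decoding saves rounds by drawing several positions independently from their current conditional distributions. Its accuracy depends on which positions share a round. Anonymous (2026, Theorem 4.1) proved that this choice can require access to the generated values, even for a known, pairwise-independent target. Their proof builds a large-alphabet target from hidden hypermatchings, lifts it to four symbols at a logarithmic cost, and follows the decoder through several cases for each target. To our knowledge, it is the only earlier proof. How much of this machinery does the separation need?

Codes are already a standard source of hard examples in parallel sampling. Oracle lower bounds use affine subspaces (Anari et al., 2024), MDS codes (Chen et al., 2026), and random binary codebooks of unknown rate (Chen & Wang, 2026). The last two exploit a sharp threshold in the number of revealed positions, and we borrow the idea of hiding that threshold. Rank descriptions of masked decoding on linear codes appear in Wainwright (2026) and Cai et al. (2026). For known targets, Wen et al. (2026) bound the depth of deterministic adaptive rules, and Li et al. (2026) show that such bounds need not extend to randomized schedules. A single known linear code cannot give the separation, because two preplanned rounds sample it exactly.

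The main idea here is to let each sample select its own code, with its own dimension. A random code of dimension $m$ is likely to be violated unless some round ends close to the $m$-th revealed position. An adaptive decoder can learn the code and end a round exactly there. A preplanned schedule has only $T$ round boundaries with which to cover $\Theta(L)$ possible dimensions. We arrange the mixture so that, along each valid output, its conditional probabilities are those of a single linear code. The analysis then reduces to counting ranks.

The paper makes two contributions:

- **A simpler proof of the full separation theorem.** One target replaces the original two. One rank identity yields pairwise independence, the exact sampler, and the formula behind the lower bound.
- **A gap of optimal order on four symbols.** The depth bound improves from $\Omega(L/\log L)$ to $\Omega(L)$, and the permitted error grows from $1/20$ to any constant below one.

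Several ideas come from Anonymous (2026): symbols made of a tag and a share, shares that reveal nothing until the tags identify the hidden structure, the test by support mass, the union bound over schedules, and the two-round argument. Their Appendix C also computes power-of-two likelihood ratios for their targets. None of their results is assumed below.

## 2 Background and Problem

**Policies.** Let $P$ be a known law on strings of length $L$, with support $\mathcal V$. In each round, a policy selects a nonempty batch of unfilled positions. Each selected position is drawn independently from its exact conditional law given the earlier rounds, and is never revised. If the history has no completion in $\mathcal V$, the remaining values may be drawn by any rule. The policy must fill every position, and $Q$ denotes its output law.

**What a policy may see.** A *history-aware* policy chooses batches using the generated values and an independent random tape. A *value-oblivious* policy uses only the tape. The *exact history-aware depth* of $P$ is the least $T$ for which a history-aware policy with at most $T$ rounds has $Q=P$. The *independent baseline* of $P$ is the product of its one-coordinate marginals. It has exact depth one, since a single batch samples it.

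**Schedules and output probabilities.** A *schedule* is an ordered partition $\mathcal B=(B_1,\dots,B_T)$ of $[L]$ into nonempty batches. Write $S(i)$ for the union of the batches strictly before the one containing $i$. A deterministic policy can produce a given $x\in\mathcal V$ along only one schedule, and for that schedule

$$Q(x)=\prod_{i=1}^L P\big(x_i\mid x_{S(i)}\big). \tag{1}$$

Once its tape is fixed, a value-oblivious policy uses the same schedule for every $x$.

## 3 How Much Does a Fixed Schedule Overcommit?

All vector spaces are over $\mathbb F_2$. For a list of vectors $v=(v_1,\dots,v_L)$, write $v_S$ for the sublist indexed by $S$. Given a schedule $\mathcal B$, call position $i$ *fresh for $v$* if $v_i\notin\operatorname{span}v_{S(i)}$. Define the *excess*

$$D(v,\mathcal B):=\#\{i: i\text{ is fresh for }v\}-\operatorname{rank}v.$$

By induction on the rounds, the fresh vectors span the whole list. Hence $D(v,\mathcal B)\ge0$.

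To interpret the excess, consider sampling the codeword $(v_i\cdot y)_{i\le L}$ for uniform $y$. The decoder flips a fair coin at each fresh position, but the code has only $\operatorname{rank}v$ degrees of freedom. Each extra coin halves the chance of a valid output.

**Lemma 3.1 (A code of random dimension).** Let $m$ be a uniform integer in $[2L/3,L]$. Given $m$, let $g_1,\dots,g_L$ be independent and uniform in $\mathbb F_2^m$. Every fixed schedule $\mathcal B$ with $T$ rounds satisfies

$$\mathbb E\,2^{-D(g,\mathcal B)}\le 33\,T/L.$$

*Proof.* Renumber the positions so that $B_1,\dots,B_T$ are consecutive intervals. Condition on $m$, and let $m+j$ be the last position of the batch containing $m$. Let $n$ count the positions in $[m+j]$ that are not fresh. There are at least $m+j-n$ fresh positions and the rank is at most $m$, so $D(g,\mathcal B)\ge j-n$.

Given $g_1,\dots,g_{i-1}$, position $i$ fails to be fresh with probability at most $2^{|S(i)|-m}$. For $i\le m$ this is at most $2^{i-1-m}$. For $m<i\le m+j$ it is at most $1/2$, because $S(i)=S(m)\subseteq[m-1]$. Exposing the vectors in order gives

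$$\mathbb E\big[2^{-D(g,\mathcal B)}\mid m\big]\le2^{-j}\,\mathbb E[2^n\mid m]\le 2^{-j}\Big(\frac32\Big)^{j}\prod_{i=1}^m\big(1+2^{i-1-m}\big)\le e\Big(\frac34\Big)^j.$$

There are more than $L/3$ choices of $m$, and each value of $j$ arises from at most one $m$ per batch. Therefore

$$\mathbb E\,2^{-D(g,\mathcal B)}\le\frac{3T}{L}\sum_{j\ge0}e\Big(\frac34\Big)^j=\frac{12e\,T}{L}\le\frac{33\,T}{L}.\qquad\square$$

## 4 Pairwise-Independent Mixtures of Linear Codes

### 4.1 One target for both separations

**Theorem 4.1 (Linear adaptivity gap).** For every sufficiently large $L$, there is a law $P_L$ on $(\mathbb F_2^2)^L$ such that:

1. any two distinct coordinates are independent and uniform, so $P_L$ and its independent baseline have the same one- and two-coordinate marginals;
2. $P_L$ has exact history-aware depth three, and its baseline has exact depth one; and
3. every randomized value-oblivious policy with at most $T$ rounds satisfies $\mathrm{TV}(P_L,Q)\ge1-34T/L$.

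The earlier theorem asserts the existence of two targets. Its compact target has $N+3$ coordinates over alphabets of size $\Theta(N\log N)$, and its fixed-alphabet target has $\Theta(N\log N)$ coordinates with at most four symbols each. The family $P_L$ fills both roles.

**Corollary 4.2 (Theorem 4.1 of Anonymous, 2026).** For every sufficiently large $N$, there are a compact target with $N+3$ coordinates and a four-symbol target of length $\Theta(N\log N)$ with the following properties. Both are pairwise independent and have exact history-aware depth three, while their baselines have exact depth one. On either target, every randomized value-oblivious policy with TV error at most $\varepsilon\le1/20$ needs more than $N/64$ rounds.

*Proof.* Take $P_L$ with $L=N+3$ and with $L=N\lceil\log_2N\rceil$. In both cases $L\ge N$, so $T\le N/64$ forces error at least $1-34/64=15/32>1/20$. $\square$

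### 4.2 Tags select a code

Put $k=\lceil4\log_2L\rceil$. A *table* consists of a list $a=(a_1,\dots,a_L)$ in $\mathbb F_2^k$ and, for each index $z\in\mathbb F_2^k$, a dimension $m_z$ and a list $g^z=(g^z_1,\dots,g^z_L)$ in $\mathbb F_2^{m_z}$. Call a set $S\subseteq[L]$ *light* if $|S|\le k$ or $\operatorname{rank}a_S<k$.

**Lemma 4.3 (A good table).** For every sufficiently large $L$, some table has the following properties.

- **(a)** The list $a$ spans $\mathbb F_2^k$, and any two of its entries are linearly independent.
- **(b)** For every light $S$ and every $z$, the list $g^z_S$ is linearly independent.
- **(c)** For every $T$ and every schedule $\mathcal B$ with $T$ rounds, $\;2^{-k}\sum_z2^{-D(g^z,\mathcal B)}\le34T/L$.

A random table works, and Appendix A checks each property by a union bound. Fix a good table, known to every decoder. To sample $X\sim P=P_L$, draw $Z$ uniformly from $\mathbb F_2^k$, then draw $Y$ uniformly from $\mathbb F_2^{m_Z}$, and set

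$$X_i=\big(a_i\cdot Z,\;g_i^Z\cdot Y\big)\in\mathbb F_2^2.$$

The first bit is the *tag* and the second is the *share*. By (a), the tags of a string $x\in\mathcal V$ determine the value of $Z$. We call this value the index of $x$.

### 4.3 A rank identity

**Lemma 4.4 (Marginals and output probabilities).** Let $x\in\mathcal V$ have index $z$. For every $S\subseteq[L]$,

$$\boxed{P(X_S=x_S)=2^{-\operatorname{rank}a_S-\operatorname{rank}g^z_S}.}\tag{2}$$

Consequently, a deterministic policy that follows schedule $\mathcal B$ when producing $x$ satisfies

$$Q(x)=P(x)\,2^{-D(a,\mathcal B)-D(g^z,\mathcal B)}.\tag{3}$$

*Proof.* A linear map sends a uniform vector to a uniform element of its image. Thus the tags on $S$ agree with $x$ with probability $2^{-\operatorname{rank}a_S}$. Condition on this event, which depends only on $Z$.

If $\operatorname{rank}a_S=k$, then $Z=z$, and the shares on $S$ agree with $x$ with probability $2^{-\operatorname{rank}g^z_S}$. Otherwise $S$ is light. By (b), the shares on $S$ are then uniform for every value of $Z$, so they agree with probability $2^{-|S|}=2^{-\operatorname{rank}g^z_S}$. This proves (2).

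Divide (2) for $S(i)\cup\{i\}$ by (2) for $S(i)$ to obtain

$$P\big(x_i\mid x_{S(i)}\big)=2^{-\mathbf 1\{i\text{ fresh for }a\}-\mathbf 1\{i\text{ fresh for }g^z\}}.$$

Multiply over $i$ as in (1). Since (2) also gives $P(x)=2^{-\operatorname{rank}a-\operatorname{rank}g^z}$, the result is (3). $\square$

**Pairwise independence.** A two-element set $S$ is light, so both ranks in (2) equal two by (a) and (b). Every attainable value of $X_S$ thus has probability $1/16$, and $X_S$ is uniform on all sixteen pairs of symbols. This proves part 1 of Theorem 4.1.

**Three exact rounds.** Fix a set $B_1$ of $k$ positions such that $a_{B_1}$ is a basis of $\mathbb F_2^k$. The policy fills $B_1$ and solves for $z$ from the tags. The set $B_1$ is light, so $g^z_{B_1}$ is independent. The policy next fills a set $B_2$, chosen as a function of $z$, such that $g^z_{B_1\cup B_2}$ is a basis of $\operatorname{span}g^z$. It then fills all remaining positions. Empty batches are skipped.

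Along any $x\in\mathcal V$ with index $z$, the fresh positions are exactly $B_1$ for $a$ and exactly $B_1\cup B_2$ for $g^z$. Both excesses vanish, so (3) gives $Q(x)=P(x)$. These probabilities sum to one over $\mathcal V$, and hence $Q=P$.

### 4.4 Why preplanned schedules need linearly many rounds

Fix the tape of a value-oblivious policy with at most $T$ rounds. The policy now follows a single schedule $\mathcal B$. Sum (3) over $\mathcal V$, grouping strings by index. Each index has $P$-mass $2^{-k}$ and $D(a,\mathcal B)\ge0$, so (c) gives

$$Q(\mathcal V)\le2^{-k}\sum_z2^{-D(g^z,\mathcal B)}\le\frac{34\,T}{L}.$$

The set $\mathcal V$ does not depend on the tape, so the same bound on $Q(\mathcal V)$ holds after averaging over tapes. Therefore

$$\mathrm{TV}(P,Q)\ge P(\mathcal V)-Q(\mathcal V)\ge1-\frac{34\,T}{L},$$

which is part 3.

Every policy with at most two rounds is value-oblivious: it picks its first batch before seeing any value, and its second batch must contain everything left. Its error is thus at least $1-68/L>0$ for large $L$. With the three-round sampler and the one-round baseline, this proves part 2 and completes the proof of Theorem 4.1. $\square$

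### 4.5 Comparison with the original argument

| Step in Anonymous (2026) | Counterpart here |
|---|---|
| A compact target and a lifting, with separate proofs | One target |
| Quadratic sharing over a large field, anchors, and redundant tag bits | Random binary vectors |
| Tie density by Cauchy–Schwarz, a Riemann sum, a second moment, and Paley–Zygmund | The geometric series in Lemma 3.1 |
| Cases for tag overcommitment and for blocks closing before, at, or after full rank | Equation (3) |
| Pairwise independence by coordinate type | Equation (2) for a pair |
| Concentration and a union bound over schedules | Retained, in Lemma 4.3(c) |

The cost is a larger table: $O(L^6)$ bits, compared with $O(L^2)$ in the original. That paper's further results, on action-cover information, approximate predictions, and permutations, are separate statements and are not treated here.

## 5 Conclusion

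A mixture of linear codes of varying dimension proves the adaptivity separation of Anonymous (2026) and removes its logarithmic loss. An adaptive decoder reads off the code in one round and finishes in two more. A value-oblivious decoder needs at least $(1-\varepsilon)L/34$ rounds to reach error $\varepsilon$. Filling one position per round is exact for every target, so the linear order is optimal.

## A Proof That a Good Table Exists

We prove Lemma 4.3. Draw each $a_i$ uniformly from $\mathbb F_2^k$ and each pair $(m_z,g^z)$ as in Lemma 3.1, all independently. Note that $L^4\le2^k\le2L^4$. If $a_J$ does not span, one of the $2^k-1$ nonzero linear forms vanishes on it. Hence, for every fixed $J\subseteq[L]$,

$$\Pr\{\operatorname{rank}a_J<k\}\le2^{k-|J|}.\tag{4}$$

**Property (a).** Two binary vectors are dependent only if one is zero or they are equal. With (4) for $J=[L]$, the failure probability is at most $2^{k-L}+L^22^{-k}=o(1)$.

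**Property (b).** Subsets of light sets are light. So if (b) fails, then $\sum_{i\in J}g_i^z=0$ for some $z$ and some nonempty light $J$. A fixed $J$ is light with probability at most $2^{k-|J|}$: this is trivial for $|J|\le k$ and is (4) otherwise. Independently of $a$, the sum vanishes with probability at most $2^{-2L/3}$. The failure probability is therefore at most

$$2^k\sum_{J\subseteq[L]}2^{k-|J|}\,2^{-2L/3}=4^k\Big(\frac32\Big)^L2^{-2L/3}=4^k\Big(\frac{27}{32}\Big)^{L/3}=o(1).$$

**Property (c).** Hoeffding's (1963) inequality states that an average of $K$ independent $[0,1]$-valued variables exceeds its mean by $\eta>0$ or more with probability at most $e^{-2K\eta^2}$. Fix a schedule $\mathcal B$ with $T\ge1$ rounds. The $2^k$ variables $2^{-D(g^z,\mathcal B)}$ are independent, lie in $[0,1]$, and have mean at most $33T/L$ by Lemma 3.1. Taking $\eta=1/L$, their average exceeds $34T/L$ with probability at most $e^{-2L^2}$. A schedule is determined by the round of each position, so there are at most $L^L$ schedules over all $T$. The failure probability is at most $L^Le^{-2L^2}=o(1)$.

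For large $L$, the three failure probabilities sum to less than one, so a good table exists. $\square$
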